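# A SHORT PROOF OF THE GINÉ–GÖTZE–MASON THEOREM ON THE STUDENT t–STATISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an i.i.d. sample from a real random variable $X$, Giné, Götze and Mason proved that the Student $t$–statistic is asymptotically $N(0,1)$ exactly when $X$ is centered and belongs to the domain of attraction of the normal law. We give a short proof of this theorem in full generality. A sample of Poisson size is split into two independent halves. One application of the Cauchy–Schwarz inequality then compares the sum of the halves with their difference, which is a Rademacher sum. No moment bounds for the self–normalized sums are needed.

*AMS subject classifications.* Primary: 60F05, 62E20.

*Key words and phrases:* Student $t$–statistic, self–normalized sums, domain of attraction, Poissonization, random signs.

**1. Introduction.** Consider i.i.d. real random variables $X, X_1, X_2,\ldots$, and write

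$$S_n=\sum_{i=1}^n X_i,\qquad V_n=\Big(\sum_{i=1}^n X_i^2\Big)^{1/2},\qquad U_n=\frac{S_n}{V_n}. \tag{1.1}$$

Unless $X_1=\cdots=X_n$, the Student $t$–statistic $T_n=T_n(X)$ and the self–normalized sum $U_n$ determine each other by

$$T_n=U_n\Big(\frac{n-1}{n-U_n^2}\Big)^{1/2},\qquad U_n=T_n\Big(\frac{n}{n-1+T_n^2}\Big)^{1/2}. \tag{1.2}$$

We write $X\in DAN$ if $(S_n-a_n)/b_n$ converges in law to $N(0,1)$ for some constants $a_n$ and $b_n>0$. The purpose of this note is to give a short proof of the theorem of Giné, Götze and Mason (1997): $U_n$, or equivalently $T_n$, is asymptotically $N(0,1)$ if and only if $X\in DAN$ and $\mathbf EX=0$.

The question goes back to Logan et al. (1973). Sufficiency is a consequence of Raikov's theorem (see Maller, 1981). For symmetric $X$, necessity follows from an argument in Griffin and Mason (1991), credited there to Erickson. The fourth moment of a normalized Rademacher sum $\sum\varepsilon_iy_i$ is $3-2\sum y_i^4$, so a normal limit forces the largest term to be negligible. By O'Brien (1980), this means $X\in DAN$.

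Giné, Götze and Mason removed the symmetry in two stages. They first showed, through combinatorial moment estimates, a reverse Hölder inequality and the Paley–Zygmund argument, that tightness of $\{U_n\}$ implies boundedness of all its moments. They then expanded $\mathbf EU_n^4$ and bounded the three kinds of mixed terms, using those estimates together with an inequality obtained from Laplace transforms.

Later work has aimed at more general statements. Chistyakov and Götze (2004) characterized convergence of $T_n$ to arbitrary limit laws. Mason (2005) and Li et al. (2026) treated triangular arrays by analyzing the joint limits of the sum and the sum of squares. Wang and Zhou (2026) proved the multivariate theorem, again by deriving moment bounds from tightness and then estimating mixed terms. For real i.i.d. variables, the 1997 proof is the most direct earlier one known to us.

The proof below needs neither the moment bounds nor the expansion into mixed terms. Take a sample of Poisson size and divide it in two by tossing a fair coin for each observation. The halves are independent. Their sum is the original sum, and their difference is a Rademacher sum, whatever the law of $X$. After self–normalization, and a truncation of each half, the sum and the difference have the same second moment in the limit. The Cauchy–Schwarz inequality shows that they then have the same fourth moment in the limit, and Erickson's identity applies. The truncation costs nothing, because the inequality requires only that the halves be i.i.d.

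Several ingredients are borrowed. Lemma 2.1 is the Laplace transform device of Giné, Götze and Mason (1997, Lemma 3.1), applied to two half samples instead of individual observations. Dominating a block by its own self–normalized sum is also their idea. Comparing the sum and the difference of two i.i.d. variables by positive definiteness is familiar from Buja et al. (1994). Lemma 2.2 is a Poisson form of one half of O'Brien's theorem, and Lemma 3.1 is classical. All three lemmas are proved here. What we add is the splitting and truncation argument of Theorem 2.3.

Section 2 contains the essential part of the proof of necessity. Section 3 identifies the mean, proves sufficiency and passes to $T_n$. It ends with a remark, not used elsewhere, that recovers the subgaussianity of tight self–normalized sums by a similar splitting.

We close with notation and two textbook facts. We set $0/0=0$, $S_0=V_0=0$, and $T_n=0$ when $X_1=\cdots=X_n$. The letter $Z$ denotes an $N(0,1)$ variable. For $x>0$ let

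$$G(x)=\Pr\{|X|>x\},\qquad M(x)=\mathbf E\min(X^2,x^2)=x^2G(x)+\mathbf EX^2I(|X|\le x).$$

The first fact is Lévy's criterion (Gnedenko and Kolmogorov, 1954, §35): a nondegenerate $X$ belongs to $DAN$ if and only if

$$\lim_{x\to\infty}\frac{x^2G(x)}{M(x)}=0. \tag{1.3}$$

We use it only to pass from $X\in DAN$ to (1.3). The second is the splitting property of Poisson samples (Kingman, 1993, Chapter 5). Suppose the terms of an i.i.d. sample of independent Poisson$(t)$ size are sorted according to whether they fall in a given set of probability $p$. Then the two subsamples are independent, their sizes are Poisson$(tp)$ and Poisson$(t(1-p))$, and their terms are i.i.d. with the respective conditional laws.

**2. Splitting a Poisson sample in two.** We begin with the inequality that carries information from second moments to fourth moments.

**2.1. Lemma.** *Let $(\xi_+,\eta_+)$ and $(\xi_-,\eta_-)$ be i.i.d. random vectors with $\eta_\pm\ge0$ and $|\xi_\pm|\le K\eta_\pm$ for some constant $K$. Put $V=(\eta_+^2+\eta_-^2)^{1/2}$, $A=\xi_+/V$ and $B=\xi_-/V$. Then*

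$$\big(\mathbf EA^3B\big)^2\le 2\,\mathbf E(AB)\,\mathbf E(A^3B^3). \tag{2.1}$$

Proof. For $\lambda>0$ let $f(\lambda)=\mathbf E\,\xi_+e^{-\lambda\eta_+^2}$ and $g(\lambda)=\lambda\,\mathbf E\,\xi_+^3e^{-\lambda\eta_+^2}$. The identity $(m-1)!\,V^{-2m}=\int_0^\infty\lambda^{m-1}e^{-\lambda V^2}d\lambda$ for $m=1,2,3$, together with independence, gives

$$\mathbf E(AB)=\int_0^\infty f^2\,d\lambda,\qquad \mathbf E(A^3B)=\int_0^\infty fg\,d\lambda,\qquad 2\,\mathbf E(A^3B^3)=\int_0^\infty g^2\,d\lambda .$$

Fubini's theorem applies because $|A|,|B|\le K$, and the event $\{V=0\}$ contributes nothing because $\xi_\pm=0$ on it. Now apply the Cauchy–Schwarz inequality. □

For the rest of this section, $N$ is a Poisson variable with mean $t$, independent of the $X_i$, and

$$q(t)=\mathbf E\Big[\sum_{i=1}^N X_i^4\Big/V_N^4\Big].$$

This quantity controls the ratio in Lévy's criterion.

**2.2. Lemma.** *If $G(x)>0$, then*

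$$\Big(\frac{x^2G(x)}{M(x)}\Big)^2\le e\,q\big(1/G(x)\big). \tag{2.2}$$

Proof. Take $t=1/G(x)$. The number of $i\le N$ with $|X_i|>x$ is Poisson with mean $1$. It is independent of $D=\sum_{i\le N}X_i^2I(|X_i|\le x)$, and $1+\mathbf ED/x^2=M(x)/(x^2G(x))$. With probability $e^{-1}$ there is exactly one such index $i$, and in that case $X_i^4/V_N^4\ge(1+D/x^2)^{-2}$. By independence and Jensen's inequality,

$$q(t)\ge e^{-1}\,\mathbf E(1+D/x^2)^{-2}\ge e^{-1}(1+\mathbf ED/x^2)^{-2}. \qquad\square$$

We come to the main step.

**2.3. Theorem.** *If $U_n$ converges in law to $N(0,1)$, then $q(t)\to0$ as $t\to\infty$, and (1.3) holds.*

Proof. All limits are taken as $t\to\infty$. Since $N\to\infty$ in probability and is independent of the $X_i$, the variable $U_N$ converges in law to $N(0,1)$. In particular $\Pr\{V_N=0\}\le\Pr\{U_N=0\}\to0$.

*Random signs.* Let $\varepsilon_i$ be i.i.d. symmetric signs, independent of everything else, and put $R=\sum_{i\le N}\varepsilon_iX_i/V_N$. If $\sum y_i^2=1$, then $\sum\varepsilon_iy_i$ has second moment $1$, fourth moment $3-2\sum y_i^4$, and sixth moment at most $\mathbf EZ^6=15$. Conditioning on $N$ and the $X_i$, we get

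$$\mathbf ER^2=1+o(1),\qquad \mathbf ER^4=3-2q(t)+o(1),\qquad \mathbf ER^6\le15. \tag{2.3}$$

*The two halves.* Let $S_\pm$ and $V_\pm^2$ be the sum and the sum of squares of those $X_i$, $i\le N$, for which $\varepsilon_i=\pm1$, and let $U_\pm=S_\pm/V_\pm$. By the splitting property, $(S_+,V_+)$ and $(S_-,V_-)$ are i.i.d., and each comes from a sample of Poisson$(t/2)$ size. Hence $U_\pm$ also converge in law to $N(0,1)$. Moreover,

$$V_N^2=V_+^2+V_-^2,\qquad U_N=\frac{S_++S_-}{V_N},\qquad R=\frac{S_+-S_-}{V_N}.$$

*Truncation.* For each fixed $k$ we have $\mathbf EU_+^6I(|U_+|\le k)\to\mathbf EZ^6I(|Z|\le k)<15$. So if $K=K(t)$ is the largest integer in $[0,t]$ with $\mathbf EU_+^6I(|U_+|\le K)\le15$, then $K\to\infty$. Put

$$\xi_\pm=S_\pm I(|U_\pm|\le K),\qquad A=\xi_+/V_N,\qquad B=\xi_-/V_N .$$

Since $V_N\ge V_\pm$, we have $\mathbf EA^6=\mathbf EB^6\le15$. Also, $A+B=U_N$ and $A-B=R$ outside an event of probability at most $2\Pr\{|U_+|>K\}\to0$. Thus $A+B$ converges in law to $N(0,1)$, and $(A-B)-R\to0$ in probability. As $A$, $B$ and $R$ are bounded in $L_6$, uniform integrability and (2.3) give

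$$\begin{aligned}
\mathbf E(A+B)^2&=1+o(1), &\qquad \mathbf E(A+B)^4&=3+o(1),\\
\mathbf E(A-B)^2&=1+o(1), &\qquad \mathbf E(A-B)^4&=3-2q(t)+o(1).
\end{aligned}$$

*Comparison.* Subtract the second line from the first. Since $\mathbf EA^3B=\mathbf EAB^3$ by symmetry, this yields

$$4\,\mathbf E(AB)=o(1),\qquad 16\,\mathbf E(A^3B)=2q(t)+o(1).$$

Lemma 2.1 applies to the pairs $(\xi_\pm,V_\pm)$, and $|\mathbf EA^3B^3|\le15$. Therefore $\mathbf E(A^3B)\to0$, that is, $q(t)\to0$.

Finally, $X$ is not a.s. zero, so $M>0$. If $G$ vanishes somewhere, (1.3) is trivial. Otherwise $1/G(x)\to\infty$ as $x\to\infty$, and (1.3) follows from Lemma 2.2. □

**3. Asymptotic normality of self–normalized sums and of Student's statistic.** What remains is classical. The next lemma collects the consequences of (1.3) that we need, including Raikov's theorem for this setting.

**3.1. Lemma.** *Suppose that $X$ is not a.s. zero and satisfies (1.3). Then $\mathbf E|X|<\infty$. If in addition $\mathbf EX=0$, there are constants $b_n>0$ such that $S_n/b_n\to N(0,1)$ in law and $V_n/b_n\to1$ in probability.*

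Proof. We have $M(x)=\int_0^x2yG(y)\,dy$. Given $C>0$, (1.3) shows that $(M(y)/y)'=2G(y)-M(y)/y^2\le-CG(y)$ for almost all large $y$. Integrating, $C\int_x^\infty G\le M(x)/x$ for large $x$. Hence

$$\mathbf E(|X|-x)^+=\int_x^\infty G(y)\,dy=o\big(M(x)/x\big), \tag{3.1}$$

and in particular $\mathbf E|X|<\infty$. Since $M$ is positive and nondecreasing, (1.3) also gives

$$\mathbf E\min(X^4,x^4)=\int_0^x4y^3G(y)\,dy=o\big(x^2M(x)\big). \tag{3.2}$$

Now let $\mathbf EX=0$. The function $M(x)/x^2$ is positive and continuous, and decreases to $0$. So for large $n$ we can choose $b_n\to\infty$ with $nM(b_n)=b_n^2$. Let $Y_{ni}$ be the point of $[-1,1]$ nearest to $X_i/b_n$. Then $n\mathbf EY_{n1}^2=1$, and (1.3), (3.1) and (3.2) give, respectively,

$$n\Pr\{Y_{n1}\ne X_1/b_n\}\to0,\qquad n\mathbf EY_{n1}\to0,\qquad n\mathbf EY_{n1}^4\to0 .$$

By Lyapunov's theorem, $\sum_{i\le n}Y_{ni}\to N(0,1)$ in law. By Chebyshev's inequality, $\sum_{i\le n}Y_{ni}^2\to1$ in probability. These two sums equal $S_n/b_n$ and $V_n^2/b_n^2$ with probability tending to one. □

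**3.2. Theorem** (Giné, Götze and Mason). *For i.i.d. real random variables $X,X_1,X_2,\ldots$, the following are equivalent:*

a) *$X\in DAN$ and $\mathbf EX=0$;*

b) *$S_n/V_n$ converges in law to $N(0,1)$.*

Proof. Under a), $X$ is nondegenerate and satisfies (1.3) by Lévy's criterion, so b) follows from Lemma 3.1.

Assume b). Then $X$ is not a.s. zero, and (1.3) holds by Theorem 2.3. Lemma 3.1 gives $\mathbf E|X|<\infty$. Consequently $\max_{i\le n}|X_i|/n\to0$ in probability, and

$$\frac{V_n^2}{n^2}\le\frac{\max_{i\le n}|X_i|}{n}\cdot\frac1n\sum_{i=1}^n|X_i|\to0\quad\text{in probability}.$$

Since $\{U_n\}$ is tight, $S_n/n=U_nV_n/n\to0$ in probability, and the law of large numbers gives $\mathbf EX=0$. The second part of Lemma 3.1 now shows that $X\in DAN$. □

For Student's statistic at an arbitrary location, the result reads as follows.

**3.3. Theorem** (Giné, Götze and Mason). *A real random variable $X$ belongs to $DAN$ if and only if $T_n(X-\theta)$ converges in law to $N(0,1)$ for some $\theta\in\mathbf R$. In that case $\theta=\mathbf EX$.*

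Proof. If $X$ is constant, both conditions fail. Otherwise $\Pr\{X_1=\cdots=X_n\}\to0$, and (1.2) shows that $T_n$ is asymptotically $N(0,1)$ exactly when $U_n$ is. Apply this and Theorem 3.2 to $X-\theta$. The class $DAN$ is invariant under translation, and its members are integrable by Lévy's criterion and Lemma 3.1, so the assertion follows. □

**3.4. Remark.** Giné, Götze and Mason also proved that a tight sequence $\{U_n\}$ is uniformly subgaussian. We did not need this, but random splitting proves it too, with different constants. Choose $K$ with $\Pr\{|U_n|>K\}\le1/16$ for all $n$. We claim that

$$\Pr\{U_n^2>4k(K^2+2)\}\le2^{1-k}\qquad\text{for all }n,k\ge1, \tag{3.3}$$

so that $\sup_n\mathbf E\exp(\lambda U_n^2)<\infty$ for small $\lambda>0$.

Assign the indices $1,\ldots,n$ to $k$ classes, uniformly and independently of each other and of the sample. Let $S(j)$ and $V(j)^2$ be the sum and the sum of squares in class $j$, and call the class good if $|S(j)|\le KV(j)$. Given the assignment, the classes are independent. So the event $F$ that at most $k/2$ of them are good has probability at most $2^k16^{-k/2}=2^{-k}$.

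Given the sample, $\Delta=\sum_j(S(j)-S_n/k)^2$ has mean at most $V_n^2$, so $\Delta\le2V_n^2$ with conditional probability at least $1/2$. Each good class satisfies $S_n^2/k^2\le2(S(j)-S_n/k)^2+2K^2V(j)^2$. Summing over the good classes shows that $U_n^2\le4k(K^2+2)$ whenever $\Delta\le2V_n^2$ and $F$ fails. Hence the probability in (3.3) is at most $2\Pr(F)$, as claimed.
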